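# Polynomial gaps for complex conforming decompositions, the complex theorem of the alternative, and scalings over compact groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real solution of a homogeneous linear system is a sum, without cancellation, of minimal-support solutions. We construct complex systems in $n$ unknowns for which such a sum must involve cancellation by a factor $n^{\alpha}$, where $\alpha=0.1357\ldots$. It follows that solvability of every $n+k$ disc constraints in $n$ complex unknowns ($1\le k\le n+1$) guarantees solvability of all of them only after the radii are enlarged by a factor between $\frac13(n/k)^\alpha$ and $\sqrt{(n+1)/k}$. For diagonal scalings of $n\times n$ matrices whose nonzero entries lie in a fixed nontrivial compact matrix group, we find the exact order of the worst-case factor lost by the cycle condition. It is $n$ for disconnected groups, $n^{1/4}$ for simply connected groups, and $n^{1/2}$ for all others. We also determine the classes of zero patterns on which this factor is bounded.

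*Key words:* Conforming Decompositions, Theorem of the Alternative, Complex Chebyshev Approximation, Scalings, Compact Groups, Graph Minors.

## 1. Introduction

A decomposition $x=z^1+\dots+z^p$ of a real or complex vector will be called *$\gamma$-conforming* if $|z^1|+\dots+|z^p|\le\gamma|x|$, where moduli and inequalities are taken elementwise. For real vectors and $\gamma=1$ this says that every $z^j$ conforms to $x$. Rockafellar (1969) showed that every vector of a real subspace has a 1-conforming decomposition into minimal-support vectors of that subspace.

Golitschek, Rothblum and Schneider (1983) extended this fact to inhomogeneous systems and drew two consequences. First, solvability of $b\le A\xi\le c$, where $b\le c$, can be tested on the minimal-support solutions of $A^{\mathrm T}w=0$. Second, products along cycles decide whether a nonnegative matrix has a scaling $XAX^{-1}$ between given bounds. Hershkowitz and Schneider (2003) obtained scaling theorems of this kind over lattice-ordered abelian groups.

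If an interval is described by its centre and radius, these statements make sense without an order. We therefore ask:

> When the data are complex, or lie in a compact group, by what factor must the bounds be relaxed before minimal-support solutions and cycles again suffice? (1.1)

Some loss is to be expected. A best complex Chebyshev approximation with $n$ parameters may need $2n+1$ points to certify it, against $n+1$ in the real case; see Rivlin and Shapiro (1961). Anderson and Delucchi (2012) showed that the phases of the minimal-support vectors of a complex subspace do not determine the phases of its other vectors. On the other hand, separating real and imaginary parts turns a complex Chebyshev problem into a real one at the cost of only $\sqrt2$; see Barrodale, Delves and Mason (1978). This suggests that a constant might answer (1.1).

In Sections 2 and 3 we show that the loss is polynomial, already for matrices with entries $0,\pm1,\pm i$. Moreover, testing $n+k$ constraints at a time gives a bounded loss if and only if $k/n$ is bounded away from zero. We know of no earlier lower bound for these problems that grows with $n$. We do not determine the best exponent, which lies between $0.1357$ and $1/2$.

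In Sections 4 and 5 we treat scalings, and here the upper and lower bounds have the same order. The results for a fixed nontrivial compact matrix group are as follows.

| Group | Examples | Worst loss | Loss is bounded on a class of patterns exactly when |
|---|---|---|---|
| disconnected | $\{\pm1\}$, $O(q)$ | $\Theta(n)$ | cycle lengths are bounded |
| connected, not simply connected | $U(q)$, $SO(3)$ | $\Theta(n^{1/2})$ | tree-width is bounded |
| simply connected | unit quaternions, $SU(q)$ for $q\ge2$ | $\Theta(n^{1/4})$ | some complete graph is excluded as a minor |

For exact diagonal similarity the cycle criterion is in Saunders and Schneider (1978). For the circle group, our cycle condition corresponds to the cycle inequalities of Odijk (1996) for periodic timetables. The closest quantitative work that we know of concerns colouring. The 4-chromatic graphs of Gallai (1963) with no short odd cycles yield a lower bound of order $\sqrt n$ for the circle. The exponents $1/k$ occur in the theorem of Kierstead, Szemerédi and Trotter (1984) on locally colourable graphs. The main content of our scaling theorem is the noncommutative case, where taking logarithms does not linearize the problem, together with the classification of patterns.

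## 2. Conforming decompositions of complex solutions

For $x\in\mathbb C^n$, let $S(x)$ be its support and $\operatorname{sum}(x)$ the sum of its coordinates. Let $\mathbb C^S$ be the space of vectors supported in $S$, and let $\mathbf 1$ be the vector of ones.

Let $W$ be the solution space of $A\xi=0$. The *order* of $z\in W$ is $\dim(W\cap\mathbb C^{S(z)})$. Thus the minimal-support solutions are the solutions of order one. Let $\gamma_k(W)$ be the infimum of the $\gamma\ge1$ such that every $x\in W$ has a $\gamma$-conforming decomposition into vectors of $W$ of order at most $k$. Put
$$\kappa=\tfrac12(1+\sqrt2),\qquad \alpha=\log_4\kappa=0.1357\ldots.$$

**Theorem 2.1.** *Let $h\ge0$ and $k\ge1$ be integers and let $n=(2k-1)4^h$. There is a matrix with $n$ columns and entries in $\{0,\pm1,\pm i\}$ whose null space $W$ contains $\mathbf 1$ and satisfies*
$$\|z\|_1\ge\frac{k}{2k-1}\,\kappa^h\,|\operatorname{sum}(z)|\quad\text{for all } z\in W \text{ of order at most } k. \tag{2.1}$$
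*Consequently $\gamma_k(W)\ge k\kappa^h/(2k-1)$. In particular, for $k=1$ we have $\gamma_1(W)\ge n^\alpha$.*

**Proof.** Let $W_0=\mathbb C$. Let $W_h$ consist of the vectors $z=(z^0,z^1,z^2,z^3)$ whose blocks lie in $W_{h-1}$ and whose block sums $s_j=\operatorname{sum}(z^j)$ satisfy
$$\sum_{j=0}^3 i^js_j=0,\qquad\sum_{j=0}^3(-1)^js_j=0.$$
These equations say that $s_j=b+ci^j$ for some $b,c\in\mathbb C$. The space $W_h$ contains $\mathbf 1$, and all its defining equations have coefficients $0,\pm1,\pm i$.

We show by induction that $\|z\|_1\ge\kappa^h|\operatorname{sum}(z)|$ for every $z\in W_h$ of order one. This is clear for $h=0$. Let $h\ge1$. We may assume that $\operatorname{sum}(z)=4b\ne0$.

One of the $s_j$ vanishes. Otherwise, multiplying block $j$ by $(1-i^j)/s_j$ for each $j$ would give a nonzero vector of $W_h$ with smaller support. If $s_l=0$, then $s_j=b(1-i^{j-l})$, and so
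$$\sum_j|s_j|=(2+2\sqrt2)|b|=\kappa\,|\operatorname{sum}(z)|.$$

Every nonzero block has order one in $W_{h-1}$. Otherwise its support would contain the support of a nonzero $y\in W_{h-1}$ with $\operatorname{sum}(y)=0$. Padded with zeros, $y$ would be a vector of $W_h\cap\mathbb C^{S(z)}$ independent of $z$. Hence $\|z\|_1\ge\kappa^{h-1}\sum_j|s_j|$, which completes the induction.

Now let $W$ consist of the vectors with $2k-1$ blocks, all in $W_h$ and all with the same sum. Let $z\in W$ have order at most $k$ and nonzero sum. As above, each block of order at least two supplies a nonzero vector of $W\cap\mathbb C^{S(z)}$ that has sum zero and is supported in that block. These vectors together with $z$ are independent. So at least $k$ blocks have order one, and (2.1) follows.

Finally, let $\mathbf 1=\sum z^j$ be a $\gamma$-conforming decomposition into vectors of order at most $k$. Then $\sum\|z^j\|_1\le\gamma n$ and $\sum|\operatorname{sum}(z^j)|\ge n$, so (2.1) gives the bound on $\gamma$. □

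The next example shows that inhomogeneous systems behave in the same way.

**Example 2.2.** Adjoin the equation $\operatorname{sum}(\xi)=1$ to those of $W_h$, and let $n=4^h$. This system has the positive solution $\mathbf 1/n$, of $\ell_1$-norm one. Any minimal-support solution has order one in $W_h$, since otherwise we could shrink its support by subtracting a vector of sum zero. Thus every minimal-support solution has $\ell_1$-norm at least $n^\alpha$.

For the upper bound we use the dual description of $\gamma_k$.

**Lemma 2.3.** *Let $W\subseteq\mathbb C^n$ be a subspace and let $\gamma\ge1$. The following are equivalent:*

(a) *Every $x\in W$ has a $\gamma$-conforming decomposition into vectors of $W$ of order at most $k$.*

(b) *Let $a\in\mathbb C^n$ and let $r\in\mathbb R^n$ be positive. If $|a^{\mathrm T}z|\le r^{\mathrm T}|z|$ for all $z\in W$ of order at most $k$, then $|a^{\mathrm T}x|\le\gamma r^{\mathrm T}|x|$ for all $x\in W$.*

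**Proof.** The triangle inequality gives (a) ⇒ (b), even for $r\ge0$.

Assume (b). The vectors of order at most $k$ form a finite union of subspaces $Z_1,\dots,Z_p$. The cone
$$\Big\{\Big(\sum_j z^j,\,u\Big): z^j\in Z_j,\ u\ge\sum_j|z^j|\Big\}$$
is convex, and it is closed because $u$ bounds each $z^j$. Suppose that it omits $(x,\gamma|x|)$ for some $x\in W$. By separation there are $a$ and $r$ with $\operatorname{Re}a^{\mathrm T}y\le r^{\mathrm T}u$ for all $(y,u)$ in the cone and $\operatorname{Re}a^{\mathrm T}x>\gamma r^{\mathrm T}|x|$. The first condition gives $r\ge0$ and $|a^{\mathrm T}z|\le r^{\mathrm T}|z|$ on each $Z_j$. Increasing $r$ slightly contradicts (b). □

**Theorem 2.4.** *If $\dim W=d\ge k$, then $\gamma_k(W)\le\sqrt{d/k}$.*

**Proof.** Let $a$ and $r$ satisfy the hypothesis of Lemma 2.3(b). Let $c_j$ be the supremum of $|a^{\mathrm T}x|/r^{\mathrm T}|x|$ over nonzero $x\in W$ of order at most $j$. Since $c_k\le1$, it suffices to prove that $c_{j+1}\le c_j\sqrt{(j+1)/j}$.

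Let $x$ have order $j+1$ and support $S$, with $r^{\mathrm T}|x|=1$. Put $\mu_l=r_l|x_l|$. The space
$$\Big\{u\in\mathbb C^S:(u_lx_l)_l\in W,\ \sum_l\mu_lu_l=0\Big\}$$
has dimension $j$. Choose a basis $u^1,\dots,u^j$ that is orthonormal for the weights $\mu$, and put $P_{lp}=\sum_su^s_l\overline{u^s_p}$. For $p\in S$ define $z^p\in W$ by $z^p_l=(P_{pp}-P_{lp})x_l$. Its support lies in $S\setminus\{p\}$, so its order is at most $j$. We have
$$\sum_p\mu_pz^p=jx,\qquad r^{\mathrm T}|z^p|\le\Big(\sum_l\mu_l|P_{pp}-P_{lp}|^2\Big)^{1/2}=(P_{pp}^2+P_{pp})^{1/2}.$$
The function $\sqrt{t^2+t}$ is concave and $\sum_p\mu_pP_{pp}=j$. Hence $j|a^{\mathrm T}x|\le c_j\sqrt{j^2+j}$. □

This estimate is a relative of the factor $d+1$ for least squares obtained by volume sampling in Dereziński and Warmuth (2018).

## 3. The theorem of the alternative for discs

Let $A\in\mathbb C^{m\times n}$, $a\in\mathbb C^m$ and $r\in\mathbb R^m_+$, and consider
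$$|A\xi-a|\le r. \tag{3.1}$$
By separating a product of discs from the range of $A$, we see that (3.1) is solvable if and only if
$$|a^{\mathrm T}w|\le r^{\mathrm T}|w| \tag{3.2}$$
for all $w$ with $A^{\mathrm T}w=0$. For real data, Golitschek, Rothblum and Schneider (1983, Theorem 3.1) show that the minimal-support $w$ suffice. For complex data, Lemma 2.3 shows that the worst-case price of this restriction is exactly the factor $\gamma_1(\ker A^{\mathrm T})$ on the radii.

A minimal-support $w$ involves at most $n+1$ constraints. We now show that much larger subsystems do not suffice either. Let $\lambda(n,k)$ be the infimum of the $\gamma\ge1$ with the following property: if every subsystem of at most $n+k$ inequalities of a system (3.1) in $n$ unknowns is solvable, then $|A\xi-a|\le\gamma r$ is solvable.

**Theorem 3.1.** *For $1\le k\le n+1$,*
$$\tfrac13\,(n/k)^\alpha\le\lambda(n,k)\le\sqrt{(n+1)/k}.$$
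*The lower bound holds even if all radii are required to be equal.*

**Proof.** *Upper bound.* Let $\gamma=\sqrt{(n+1)/k}$. Suppose that the subsystems are solvable but $|A\xi-a|\le\gamma r$ is not. Delete rows until the latter system is minimally unsolvable, and let $\nu$ be the rank of the remaining matrix, again called $A$. Helly's theorem in the range of $A$ gives $m\le2\nu+1$. Hence $W=\ker A^{\mathrm T}$ has dimension at most $n+1$.

A vector of $W$ of order at most $k$ has at most $\nu+k$ nonzero coordinates, so it satisfies (3.2). By Theorem 2.4, or trivially if $\dim W\le k$, every $w\in W$ satisfies (3.2) with $\gamma r$ in place of $r$. This is a contradiction.

*Lower bound.* We may assume that $\frac13(n/k)^\alpha>1$. Let $h$ be the largest integer with $(2k-1)4^h\le n$, and put $\gamma=\kappa^h/2$. Since $8^\alpha<3/2$,
$$\gamma>\tfrac12\big(n/(8k)\big)^\alpha>\tfrac13(n/k)^\alpha>1.$$
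Take $W$ from Theorem 2.1, let $d=\dim W$, and let $x$ be the multiple of $\mathbf 1$ with sum one. By (2.1), $x$ has order greater than $k$, so $d>k$. Append zero coordinates so that $W\subseteq\mathbb C^m$ with $m=n+d$.

Let $H=\{w\in W:\operatorname{sum}(w)=0\}$. Choose a vector $e$, with $\varepsilon=\|e\|_1$ arbitrarily small, such that $x+e$ lies in none of the proper subspaces of $\mathbb C^m$ of the form $H+\mathbb C^S$. The space $W'=H+\mathbb C(x+e)$ has dimension $d$. Thus $W'=\ker A^{\mathrm T}$ for some $A\in\mathbb C^{m\times n}$. Let $a=\mathbf 1$.

Let $|S|=n+k$ and $w\in W'\cap\mathbb C^S$. If $w\in H$, then $a^{\mathrm T}w=0$. Otherwise normalize $w$ so that $w\in x+e+H$. By the choice of $e$ we then have $H+\mathbb C^S=\mathbb C^m$, and therefore
$$\dim(W\cap\mathbb C^S)=d+|S|-m=k.$$
We can also find $e'\in(e+H)\cap\mathbb C^S$ with $\|e'\|_1\le C\varepsilon$. There are finitely many sets $S$, so $C$ may be taken to depend only on $H$. The vector $w-e'$ lies in $W\cap\mathbb C^S$ and has sum one. By (2.1), $\|w\|_1\ge\gamma-C\varepsilon$, while $|a^{\mathrm T}w|\le1+\varepsilon$.

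By (3.2), any $n+k$ of the inequalities are solvable with common radius $(1+\varepsilon)/(\gamma-C\varepsilon)$. Taking $w=x+e$ shows that the whole system needs radius at least $(1-\varepsilon)/(1+\varepsilon)$. The ratio of these radii tends to $\gamma$ as $\varepsilon\to0$. □

Equal radii give the following statement about Chebyshev approximation.

**Corollary 3.2.** *Let $1\le k_n\le n+1$. The following are equivalent:*

(a) *There is a constant $C$ such that, for all $n$, the error of best uniform approximation from any $n$-dimensional space of complex functions on a finite set is at most $C$ times the largest such error on subsets of at most $n+k_n$ points.*

(b) $\inf_n k_n/n>0$. □

## 4. Symmetric scalings over compact groups

Fix a closed subgroup $\mathcal G\ne\{I\}$ of the unitary group $U(q)$. Let $\|\cdot\|$ be the Frobenius norm, and for $g\in\mathcal G$ write $|g|=\|g-I\|$. Then $|gh|\le|g|+|h|$ and $|g^{-1}|=|hgh^{-1}|=|g|$.

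Let $G$ be a finite directed graph. Give each arc $e$ a block $a_e\in\mathcal G$ and a *tolerance* $r_e\ge0$. Walks and cycles may use arcs in either direction. For a walk $w$, let $\Pi_w$ be the ordered product of its blocks, inverted on reversed arcs, and let $r(w)$ be the sum of its tolerances. A *scaling* by elements $x_u\in\mathcal G$ replaces the block of $e=(u,v)$ by $x_ua_ex_v^{-1}$. We seek a scaling with
$$|x_ua_ex_v^{-1}|\le Kr_e\quad\text{for every arc } e=(u,v). \tag{4.1}$$
A necessary condition for (4.1) with $K=1$ is
$$|\Pi_w|\le r(w)\quad\text{for every cycle } w. \tag{4.2}$$
By splitting at repeated vertices, (4.2) extends to all closed walks.

Let $K(G)$ be the least $K\ge1$ such that (4.2) implies solvability of (4.1), for all blocks and tolerances on $G$. Let $K(n)$ be the supremum of $K(G)$ over graphs with $n$ vertices.

For the positive reals, with $|\log g|$ in place of $|g|$, Theorem 4.1 of Golitschek, Rothblum and Schneider (1983) says that $K(G)=1$. That theorem governs the moduli of the entries of a real, complex or quaternion matrix $XAX^{-1}$. Problem (4.1) governs their phases.

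Put $\beta=1$ if $\mathcal G$ is disconnected, $\beta=4$ if $\mathcal G$ is connected and simply connected, and $\beta=2$ otherwise. Minors and tree-width refer to underlying undirected graphs.

**Theorem 4.1.** (a) *There are $c,C>0$, depending only on $\mathcal G$, such that $cn^{1/\beta}\le K(n)\le Cn^{1/\beta}$ for all $n$.*

(b) *$K(G)$ is bounded on a class $\mathcal F$ of graphs if and only if*

- *for $\beta=1$: the cycles of the members of $\mathcal F$ have bounded length;*
- *for $\beta=2$: the members of $\mathcal F$ have bounded tree-width;*
- *for $\beta=4$: some complete graph is a minor of no member of $\mathcal F$.*

We use two standard facts. First, a compact Lie group has $\pi_2=0$, and it has $\pi_3\ne0$ if it is nontrivial and simply connected; see Bott (1956). So for $\beta\in\{2,4\}$,
$$\pi_j(\mathcal G)=0\quad(0\le j\le\beta-2),\qquad\pi_{\beta-1}(\mathcal G)\ne0. \tag{4.3}$$
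Second, let $\mathcal N(\eta)$ be the set of $q\times q$ matrices within distance $\eta$ of $\mathcal G$. Since $\mathcal G$ is a compact submanifold, there is $\eta_0>0$ such that the nearest-point map $P:\mathcal N(\eta_0)\to\mathcal G$ is well defined and Lipschitz. It satisfies $P(yg)=P(y)g$ for $g\in\mathcal G$.

**Lemma 4.2.** *If $G'$ is a minor of $G$, then $K(G')\le K(G)$.*

**Proof.** Directions are immaterial, because we may reverse an arc and invert its block. Represent the vertices of $G'$ by disjoint trees in $G$, and copy data satisfying (4.2) from $G'$ to the corresponding arcs of $G$. Give the tree arcs block $I$ and tolerance $0$. Give all remaining arcs block $I$ and tolerance $2\sqrt q$.

A cycle through an arc of the last kind satisfies (4.2) trivially. Any other cycle contracts to a closed walk of $G'$, so it satisfies (4.2) too. A solution of (4.1) on $G$ is constant on each tree, and thus gives a solution on $G'$. □

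The following example supplies the lower bounds for connected groups.

**Example 4.3.** Let $\beta\in\{2,4\}$ and $Q=[0,1]^\beta$. By (4.3) there is a map $f:\partial Q\to\mathcal G$ that is not null-homotopic. After approximating it by a polynomial and applying $P$, we may assume that $f$ is $\theta$-Lipschitz for the $\ell_1$-metric, for some $\theta>0$.

Let $G_N$ be the grid graph of mesh $1/N$ in $Q$, together with a vertex $o$ and an arc $(o,v)$ for each boundary grid point $v$. It has $(N+1)^\beta+1$ vertices, and it is planar when $\beta=2$. Give the grid arcs block $I$, give $(o,v)$ block $f(v)$, and give every arc tolerance $\theta/N$.

A cycle avoiding $o$ has product $I$. A cycle through $o$ has product $f(u)f(v)^{-1}$ and contains a grid path from $u$ to $v$. Hence (4.2) holds.

Let $x$ solve (4.1) with $K\ge1$. Multiplying on the left by $x_o^{-1}$, we may assume that $x_o=I$. Then $\|x_u-x_v\|\le K\theta/N$ for grid neighbours, and $\|x_v-f(v)\|\le K\theta/N$ on the boundary. Let $F$ be the piecewise multilinear interpolant of $x$ on $Q$. It is everywhere within $\beta K\theta/N$ of $\mathcal G$, and on $\partial Q$ it is within $(K+\beta)\theta/N$ of $f$.

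If $2\beta K\theta/N\le\eta_0$, then $P((1-t)f+tF)$ is a homotopy from $f$ to the boundary values of $P\circ F:Q\to\mathcal G$. This contradicts the choice of $f$. Therefore
$$K(G_N)\ge\frac{\eta_0}{2\beta\theta}\,N. \tag{4.4}$$

To show that no example is worse in order of magnitude, we pass to a finite metric space $(V,\rho)$. A family $g_{uv}\in\mathcal G$ is *consistent* if $g_{uu}=I$, $g_{vu}=g_{uv}^{-1}$, and
$$|g_{u_0u_1}\cdots g_{u_{m-1}u_m}|\le\sum_j\rho(u_{j-1},u_j)\quad\text{whenever } u_m=u_0.$$
The *$s$-components* of a subset of $V$ are the components of the graph joining its points at distance at most $s$. We say that $V$ is *$(\beta,M)$-coverable* if, for every $s>0$, it is a union of $\beta$ sets all of whose $s$-components have diameter at most $Ms$.

**Lemma 4.4.** *Let $\beta\in\{2,4\}$ and $M\ge1$. If $V$ is $(\beta,M)$-coverable and $g$ is consistent, then there are $x_u\in\mathcal G$ with $\|x_ug_{uv}-x_v\|\le C_1M\rho(u,v)$ for all $u,v$. Here $C_1$ depends only on $\mathcal G$.*

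**Proof.** We join local scalings by working up the skeleta of the nerve of a cover. Lang and Schlichenmaier (2005) use this method to extend Lipschitz maps.

Let $L$ and $D_0$ be as in Lemma A.1 of the Appendix, and put $\eta_j=4^{j-\beta}\eta_0$ for $1\le j\le\beta$. Below we define constants $\Lambda_1\le\dots\le\Lambda_\beta=\Lambda$ by a recursion that depends only on $\mathcal G$. We may therefore fix in advance an $\varepsilon\in(0,D_0]$ with $2^\beta\Lambda L\varepsilon\le\eta_1$. Put $s=\varepsilon/(M+1)$.

*The cover.* Call the $s$-components of the $\beta$ covering sets *cells*. For a cell $B$ let
$$\varphi_B(u)=\max\{0,\,1-2\rho(u,B)/s\},\qquad U_B=\{u:\varphi_B(u)>0\}.$$
Each $U_B$ has diameter at most $\varepsilon$. Each point lies in at most $\beta$ of the sets $U_B$, and $\sum_B\varphi_B\ge1$. Hence $t_B=\varphi_B/\sum_{B'}\varphi_{B'}$ satisfies
$$\|t(u)-t(v)\|_1\le8\beta\rho(u,v)/s. \tag{4.5}$$

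A *simplex* is a nonempty set $\sigma$ of cells for which $U_\sigma=\bigcap_{B\in\sigma}U_B$ is nonempty. It has at most $\beta$ elements. By Lemma A.1 there are $x^\sigma_u\in\mathcal G$ with
$$\|x^\sigma_ug_{uv}-x^\sigma_v\|\le L\rho(u,v)\qquad(u,v\in U_\sigma). \tag{4.6}$$
Let $\Delta_\sigma$ be the set of probability vectors in $\mathbb R_+^\sigma$.

*The coefficients.* By induction on $j=|\sigma|$ we construct matrix-valued functions $H_\sigma$ on $\mathbb R^\sigma_+$ with these properties:

(i) $H_\sigma$ is $\Lambda_j$-Lipschitz for the $\ell_1$-metric, and it vanishes when any coordinate is zero.

(ii) For $u\in U_\sigma$ and $t\in\Delta_\sigma$,
$$Y_\sigma(u,t):=\sum_{\emptyset\ne\tau\subseteq\sigma}H_\tau(t|_\tau)\,x^\tau_u\in\mathcal N(\eta_j).$$

For $j=1$ take $H_\sigma(t)=tI$ and $\Lambda_1=\sqrt q$.

Let $j\ge2$ and fix $p\in U_\sigma$. Let $Z(t)$ be the sum in (ii) for $u=p$, taken over proper subsets $\tau$ only. The map $Z$ is $2^\beta\Lambda_{j-1}$-Lipschitz. If $t\in\partial\Delta_\sigma$ has support $\sigma'$, then $Z(t)=Y_{\sigma'}(p,t|_{\sigma'})\in\mathcal N(\eta_{j-1})$. By Lemma A.2, $Z|_{\partial\Delta_\sigma}$ extends to a map $F:\Delta_\sigma\to\mathcal N(3\eta_{j-1})$ whose Lipschitz constant is bounded in terms of $\mathcal G$, $\eta_{j-1}$ and $\Lambda_{j-1}$.

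Define $H_\sigma=(F-Z)(x^\sigma_p)^{-1}$ on $\Delta_\sigma$, and extend it to $\mathbb R^\sigma_+$ by homogeneity of degree one. Then (i) holds with a constant $\Lambda_j\ge\Lambda_{j-1}$ that depends only on $\mathcal G$, $\eta_{j-1}$ and $\Lambda_{j-1}$.

We have $Y_\sigma(p,t)=F(t)$, and (i) gives $\|H_\tau(t|_\tau)\|\le\Lambda$. So by (4.6),
$$\|F(t)g_{pu}-Y_\sigma(u,t)\|\le2^\beta\Lambda L\varepsilon\le\eta_1.$$
Since $F(t)g_{pu}\in\mathcal N(3\eta_{j-1})$ and $3\eta_{j-1}+\eta_1\le\eta_j$, property (ii) follows.

*The scaling.* Let
$$y_u=\sum_{\tau:\,u\in U_\tau}H_\tau(t(u)|_\tau)\,x^\tau_u.$$
By (ii), $y_u\in\mathcal N(\eta_0)$. At most $2^{\beta+1}$ simplices $\tau$ contribute to $y_ug_{uv}-y_v$. If $U_\tau$ contains both $u$ and $v$, the contribution has norm at most $\Lambda\|t(u)-t(v)\|_1+\Lambda L\rho(u,v)$. If it contains only one of them, then $H_\tau$ vanishes at the other, and the same bound holds. By (4.5),
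$$\|y_ug_{uv}-y_v\|\le2^{\beta+1}\Lambda\big(8\beta(M+1)/\varepsilon+L\big)\rho(u,v).$$
The elements $x_u=P(y_u)$ have the required property. □

For part (b) we also need the following theorem, which was proved independently by Distel (2023).

**Theorem 4.5** (Liu (2023, Theorems 1.3 and 1.7)). *Consider the shortest-path metrics of finite connected graphs with positive edge lengths. For every graph $H$ there is $M$ such that those with no $H$ minor are $(3,M)$-coverable. For every $w$ there is $M$ such that those of tree-width at most $w$ are $(2,M)$-coverable.* □

**Proof of Theorem 4.1.** First let $\beta=1$. If $G$ is a forest, then $K(G)=1$. Otherwise we claim that $K(G)$ equals the length $m$ of a longest cycle.

Choose a spanning forest of minimum total tolerance, and scale its blocks to $I$. Every other arc $e$ has the largest tolerance on its fundamental cycle. By (4.2), its scaled block is within $mr_e$ of $I$.

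Conversely, choose $g$ outside the identity component of $\mathcal G$ with $|g|$ least. On a cycle of length $m$, put $g$ on one arc and $I$ on the others, with all tolerances $|g|/m$. After any scaling, some block lies outside the identity component. With Lemma 4.2 this gives $K(G)\ge m$. The claim proves (a) and (b) for $\beta=1$.

Now let $\beta\in\{2,4\}$. The lower bound in (a) follows from (4.4) by adding isolated vertices. A class of unbounded tree-width has every planar graph as a minor of some member (Robertson and Seymour (1986)). A class that excludes no complete graph has every simple graph as a minor of some member. So (4.4) and Lemma 4.2 give necessity in (b).

For the upper bounds we may assume that $G$ is connected. We may also assume that $r>0$, by adding $\delta$ to every tolerance, letting $\delta\to0$ and using compactness. Let $\rho$ be the shortest-path metric for the lengths $r$. Fix a shortest path for each pair of vertices, and let $g_{uv}$ be its product in the direction from $u$ to $v$. By (4.2), $g$ is consistent, and
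$$\|a_e-g_{uv}\|\le2r_e\quad\text{for every arc } e=(u,v). \tag{4.7}$$
If $(V,\rho)$ is $(\beta,M)$-coverable, Lemma 4.4 therefore solves (4.1) with $K=C_1M+2$. Lemma A.3 now gives the upper bound in (a), and Theorem 4.5 gives sufficiency in (b). □

**Corollary 4.6.** *For the phases of real, complex and quaternion $n\times n$ matrices, $K(n)$ has order $n$, $n^{1/2}$ and $n^{1/4}$, respectively. On planar patterns, $K(G)$ is unbounded in the first two cases and bounded in the third.* □

## 5. Asymmetric scalings of rectangular matrices

A scaling $XAY^{-1}$ of a $p\times n$ block matrix is a scaling, in the sense of Section 4, on the bipartite graph whose arcs run from rows to columns. Let $K(p,n)$ be the largest value of $K(G)$ over such graphs. Its order depends only on the smaller dimension.

**Theorem 5.1.** *There are $c,C>0$, depending only on $\mathcal G$, such that*
$$c\min\{p,n\}^{1/\beta}\le K(p,n)\le C\min\{p,n\}^{1/\beta}.$$

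**Proof.** Assume that $p\le n$. The complete bipartite graph has the complete graph on $p$ vertices as a minor. The examples used in Theorem 4.1(a), together with Lemma 4.2, give the lower bound. For $\beta=1$ the upper bound holds because no cycle is longer than $2p$.

Let $\beta\in\{2,4\}$, and define $\rho$ and $g$ as in the proof of Theorem 4.1. Apply Lemmas A.3 and 4.4 to the row vertices alone. We obtain $x$ with $\|x_ug_{uu'}-x_{u'}\|\le K'\rho(u,u')$ for all rows $u,u'$, where $K'=O(p^{1/\beta})$.

For each column $v$, choose a nearest row $v'$ and put $x_v=x_{v'}g_{v'v}$. For any row $u$ we have $\rho(v,v')\le\rho(u,v)$ and $\rho(u,v')\le2\rho(u,v)$. Hence
$$\|x_ug_{uv}-x_v\|\le\|g_{uv}-g_{uv'}g_{v'v}\|+\|x_ug_{uv'}-x_{v'}\|\le(4+2K')\rho(u,v).$$
Now apply (4.7). □

## Appendix

We prove here the three lemmas used in Sections 4 and 5. The first is a discrete counterpart of the local gauge theorem of Uhlenbeck (1982). We follow her continuity method, with the real scaling theorem solving the linearized problem.

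**Lemma A.1.** *There are $L,D_0>0$, depending only on $\mathcal G$, with the following property. If $g$ is consistent on a finite metric space of diameter $D\le D_0$, then there are $x_u\in\mathcal G$ with $\|x_ug_{uv}-x_v\|\le L\rho(u,v)$ for all $u,v$.*

**Proof.** Let $\mathfrak g$ be the Lie algebra of $\mathcal G$ and let $\ell=\dim\mathfrak g$. Choose $\delta\in(0,1)$ such that every $g\in\mathcal G$ with $|g|\le\delta$ has $\log g\in\mathfrak g$ and $\|\log g\|\le2|g|$. Put
$$L=3+6\sqrt\ell,\qquad D_0=\min\{\delta/L,\ 1/(64L^2)\}.$$

We may assume that $D>0$. For $t=D,D/2,D/4,\dots$ let $\rho_t(u,v)=\max\{\rho(u,v),t\}$ if $u\ne v$, and let $\rho_t(u,u)=0$. We show that for each such $t$, some scaling of $g$ satisfies $|g_{uv}|\le L\rho_t(u,v)$. For small $t$ this is the lemma. Note that scaling preserves consistency.

Fix a point $p$. For $t=D$ take $x_u=g_{pu}$, which works because $|g_{pu}g_{uv}g_{vp}|\le3D$.

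Suppose that $g$ satisfies the bound for $2t\le D$. Then $\omega_{uv}=\log g_{uv}$ lies in $\mathfrak g$, with $\omega_{vu}=-\omega_{uv}$ and $\|\omega_{uv}\|\le4L\rho_t(u,v)$. Consider a closed sequence of points of $\rho_t$-length $\lambda$.

If $\lambda\le4D$, then $b=\sum\|\omega\|\le4L\lambda\le1$. The exponential series gives
$$\Big\|\prod e^{\omega}-I-\sum\omega\Big\|\le e^b-1-b\le b^2.$$
By consistency, $\|\sum\omega\|\le\lambda+16L^2\lambda^2\le2\lambda$.

For general $\lambda$, cut the sequence whenever the length since the previous cut reaches $D$. There are at most $\lambda/D$ cuts, and each piece is shorter than $2D$. At each cut insert a step to the initial point and a step back. This leaves $\sum\omega$ unchanged. It splits the sequence into closed sequences, each of length at most $4D$, with total length at most $3\lambda$. Thus $\|\sum\omega\|\le6\lambda$ for every closed sequence.

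Apply the logarithmic form of Theorem 4.1 of Golitschek, Rothblum and Schneider (1983) to each coordinate of $\omega$ in an orthonormal basis of $\mathfrak g$, with bounds $\pm6\rho_t$. We obtain $\xi_u\in\mathfrak g$ with $\xi_p=0$ and
$$\|\xi_u+\omega_{uv}-\xi_v\|\le6\sqrt\ell\,\rho_t(u,v).$$
In particular, $\|\xi_u\|\le5LD$.

Skew-Hermitian matrices satisfy $\|e^\xi e^\omega-e^{\xi+\omega}\|\le\|\xi\|\,\|\omega\|$ and $\|e^\xi-e^{\xi'}\|\le\|\xi-\xi'\|$. Therefore
$$\|e^{\xi_u}g_{uv}-e^{\xi_v}\|\le(20L^2D+6\sqrt\ell)\,\rho_t(u,v)\le L\rho_t(u,v).$$
Scaling by $e^{\xi_u}$ completes the induction. □

**Lemma A.2.** *Let $\beta\in\{2,4\}$, and let $\Delta$ be the standard simplex with $j$ vertices, where $2\le j\le\beta$. For all $\eta\in(0,\eta_0]$ and $\Lambda>0$ there is $\Lambda'$ such that every $\Lambda$-Lipschitz map $f:\partial\Delta\to\mathcal N(\eta)$ has a $\Lambda'$-Lipschitz extension $F:\Delta\to\mathcal N(3\eta)$.*

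**Proof.** By the Arzelà–Ascoli theorem there are finitely many such maps $f_1,\dots,f_m$ such that each $f$ is uniformly within $\eta$ of some $f_l$. By (4.3), $P\circ f_l$ extends to a continuous map $\Delta\to\mathcal G$. Let $F_l$ be a polynomial map within $\eta/2$ of this extension. Then $\|f-F_l\|\le5\eta/2$ on $\partial\Delta$.

Let $b$ be the barycentre of $\Delta$, and define
$$E(b+t(z-b))=t\,(f-F_l)(z)\qquad(z\in\partial\Delta,\ 0\le t\le1).$$
The map $F=F_l+E$ extends $f$ and takes values in $\mathcal N(3\eta)$. Its Lipschitz constant is bounded in terms of $j$, $\Lambda$, $\eta$ and the finitely many $F_l$. □

The last lemma is a metric form of the decomposition underlying Kierstead, Szemerédi and Trotter (1984). The use of a smallest separating set follows Papasoglu (2020).

**Lemma A.3.** *Every metric space $V$ with $n$ points is $(\beta,2\beta R)$-coverable, where $R=\lfloor n^{1/\beta}\rfloor+1$.*

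**Proof.** Fix $s>0$, and let $B(v,l)$ be the closed ball of radius $ls$ about $v$. Call a set *small* if its $s$-components have diameter at most $2\beta Rs$. We construct $V=V_\beta\supseteq\dots\supseteq V_0$ such that each $V_j\setminus V_{j-1}$ is small and
$$|V_j\cap B(v,jR)|<R^j\quad\text{for all } v\in V. \tag{A.1}$$
For $j=\beta$, (A.1) holds because $n<R^\beta$. For $j=0$ it forces $V_0=\emptyset$, which proves the lemma.

Given $V_j$, let $V_{j-1}\subseteq V_j$ have least cardinality subject to $V_j\setminus V_{j-1}$ being small. Fix $v$. By (A.1) there is an integer $l$ with $(j-1)R\le l<jR$ for which
$$T=V_j\cap\big(B(v,l+1)\setminus B(v,l)\big)$$
has fewer than $R^{j-1}$ points. Put $V'=(V_{j-1}\setminus B(v,l))\cup T$.

The set $V_j\setminus V'$ is the union of $V_j\cap B(v,l)$ and $(V_j\setminus V_{j-1})\setminus B(v,l+1)$. Both parts are small, and they are more than $s$ apart. Hence $V_j\setminus V'$ is small, and $|V_{j-1}|\le|V'|$ by minimality. It follows that $|V_{j-1}\cap B(v,l)|\le|T|<R^{j-1}$, which gives (A.1) for $j-1$. □
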